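\documentclass[a4paper]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\caa}{FNE$_{aa}$}
\newcommand{\csa}{FNE$_{sa}$}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\en}{\mathrm{in}}
\newcommand{\ex}{\mathrm{out}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{\bf How the Window Size Governs Approximability\\ in Sponsored Search Auctions without Reset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the models of sponsored search of Gatti, Rocco, Serafino and Ventre, the clicks of an ad are reduced by the ads in the $c$ slots above it. For ad--ad externalities without reset, the known guarantee on general instances decays with the number $K$ of slots, and they asked whether a constant approximation exists for constant $c$. We show that it does and determine its order. For constant $c$, a polynomial-time truthful-in-expectation mechanism obtains a $1/(4c+4)$ fraction of the optimal welfare, and no polynomial-time algorithm does better than $O(1/c)$ unless $NP\subseteq BPP$. Both bounds also hold for slot--ad externalities without reset, which corrects a tractability claim made for that model. For ad--ad externalities, $N$ ads and $c=O(\log N)$, we obtain in polynomial time the ratio $1/(32c)$ and, with a deterministic truthful mechanism, the ratio $1/(c^2+2c+3)$. For $c=\omega(\log N)$ and $K=N$, instead, the known ratio of order $\log(N)/K$ is optimal under the Exponential Time Hypothesis.
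\end{abstract}

\section{Introduction}
A sponsored search auction (SSA) assigns $N$ ads to $K$ slots, and its \emph{social welfare} is the expected value of the resulting clicks. What makes the welfare hard to maximize is the presence of \emph{externalities}: the chance that an ad is clicked depends on the ads that the user has just read.

In the cascade model \cite{AFMP,KM}, an ad scales the clicks of everything below it by one common factor. Fotakis, Krysta and Telelis \cite{FKT} confined externalities to a \emph{window} of $c$ slots and let them depend on the pair of ads through a \emph{contextual graph}. Their main complexity results concern positive externalities.

Gatti, Rocco, Serafino and Ventre \cite{GRSV}, whose work is the closest to ours, studied forward negative externalities with a window. When an empty slot \emph{resets} the user's attention, they gave a truthful $1/2$-approximation. Without reset, their ad--ad problem, \caa$(c)$-nr, was left with a wide gap. They proved it APX-hard, while their guarantee for constant $c$ is $\log(N)/(2\min\{N,K\})$. On complete contextual graphs of minimum weight $\gamma_{\min}$ they also obtained $\gamma_{\min}^c/2$, but not truthfully. They asked whether constant $c$ permits a constant ratio, and whether a truthful mechanism achieves one at least for constant $\gamma_{\min}$. The later truthful approximations that we know of, e.g.\ \cite{AWZ,JGC}, concern other click models.

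\subsection{Our contribution}
We answer both questions affirmatively and find the optimal dependence on the window, up to an absolute constant factor. Table~\ref{tab} gives an overview. All our results are for the models without reset.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \csa$(c)$-nr & \multicolumn{3}{c|}{\caa$(c)$-nr}\\ \cline{2-5}
 & $c$ constant & $c$ constant & $c=O(\log N)$ & $c=\omega(\log N)$, $K=N$\\ \hline
\textbf{LB} & $(12+\epsilon)/c\;^\dagger$ & $O(1/c)\;^\dagger$ & & $\omega(\log N)/K\;^\ddagger$\\ \hline
\textbf{UB} & $1/(4c+4)$ & $1/(4c+4)$ & $1/(32c)$ & $\Omega(\log N)/K$ \cite{GRSV}\\ \hline
\textbf{SP} & $1/(4c+4)\;^\star$ & $1/(4c+4)\;^\star$ & $1/(c^2+2c+3)$ & $1/K$ \cite{GRSV}\\ \hline
\end{tabular}
\caption{Ratios that are unattainable (LB), attainable (UB) and truthfully attainable (SP) in polynomial time. $\dagger$: for large $c$, unless $NP\subseteq BPP$. $\ddagger$: under the Exponential Time Hypothesis. $\star$: in expectation.}\label{tab}
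\end{table}

Our main result is that, unless $NP\subseteq BPP$, the best polynomial-time ratio for \caa$(c)$-nr with constant $c$ is $\Theta(1/c)$. A truthful-in-expectation mechanism attains $1/(4c+4)$ on every contextual graph (Theorem~\ref{thm:lp}). The matching hardness holds even for complete graphs and identical valuations (Theorem~\ref{thm:hard}), and it is the technical core of the paper. Allocating ads resembles packing directed paths with $c$ arcs. The hardness of set packing does not transfer directly, because two paths that share a vertex can be recombined into new ones. We build gadgets in which paths conflict in a prescribed pattern and every recombination loses weight. They are only a constant factor longer than the corresponding set packing gadgets.

For the slot--ad problem, \cite[Theorem~1]{GRSV} asserts an exact polynomial-time algorithm for every constant $c$. We show that \csa$(c)$-nr is APX-hard for $c\ge3$, so the assertion fails there unless $P=NP$. The order of the best ratio is again $1/c$, unless $NP\subseteq BPP$ (Theorems~\ref{thm:sa} and~\ref{thm:lp}).

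Finally, we let the window of the ad--ad problem grow. Up to $c=O(\log N)$, a greedy algorithm keeps a ratio of order $1/c$, and a variant with ratio of order $1/c^2$ is deterministic and truthful (Theorem~\ref{thm:greedy}). Under the Exponential Time Hypothesis (ETH) this range cannot be extended: for $c=\omega(\log N)$ and $K=N$ the best ratio is of order $\log(N)/K$ (Theorem~\ref{thm:eth}). In \cite{GRSV}, polynomial hardness was shown for $c=K$ only.

\section{Model}
We follow the notation of \cite{GRSV}. Ad $a_i$, $i\in[N]$, has quality $q_i\in[0,1]$ and value per click $v_i\ge0$; we write $w_i=q_iv_i$. An allocation $\theta$ places in each slot $m\in[K]$ an ad $\theta(m)$ or the blank $\bot$, with $q_\bot=v_\bot=0$. No ad appears twice. Ads that are not displayed receive no clicks. The click through rate of $i=\theta(m)$ is
\[
CTR_i(\theta)=q_i\Lambda_m\!\!\prod_{l=\max\{1,m-c\}}^{m-1}\!\!\gamma_{\theta(l),\theta(l+1)}
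\qquad\text{or}\qquad
CTR_i(\theta)=q_i\!\!\prod_{l=\max\{1,m-c\}}^{m-1}\!\!\gamma_{l,\theta(l)}
\]
in \caa$(c)$-nr and in \csa$(c)$-nr, respectively. Here $c\geq 1$, $1=\Lambda_1\ge\dots\ge\Lambda_K\ge0$, and every $\gamma$ lies in $[0,1]$. \emph{No reset} (nr) means that every $\gamma$ with an index $\bot$ is $0$. The contextual graph of the ad--ad problem has an arc $(i,j)$ whenever $\gamma_{i,j}>0$.

The goal is to maximize $SW(\theta)=\sum_iCTR_i(\theta)v_i$. We write $\theta^*$ for an optimal allocation and $\OPT=SW(\theta^*)$. An algorithm has \emph{ratio} $\alpha$ if its welfare is at least $\alpha\OPT$. The \emph{window} of slot $m$ consists of the slots $\max\{1,m-c\},\dots,m$. In both models, the clicks in slot $m$ depend only on the content of its window, and vanish if the window contains a blank.

All parameters are rational and listed explicitly. Paths are directed and simple, and logarithms are binary.

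\subsection{Mechanism design}
Only the $v_i$ are private. A mechanism is \emph{truthful} if bidding $v_i$ maximizes $CTR_i\,v_i$ minus the payment of advertiser $i$, whatever the others bid. A randomized mechanism is \emph{truthful in expectation} if the same holds for the expected utility. An algorithm is \emph{monotone} if $CTR_i$ is nondecreasing in the bid of $i$. A monotone algorithm is made truthful by the payments $v_i\,CTR_i(v_i)-\int_0^{v_i}CTR_i(z)\,dz$ \cite{AT}.

\section{\csa$(c)$-nr is APX-complete for constant $c\ge3$}
\subsection{Hardness}
\begin{theorem}\label{thm:sa}
\csa$(c)$-nr is APX-hard for every constant $c\ge3$. For every $\epsilon>0$ and every sufficiently large constant $c$, no polynomial-time algorithm has ratio $(12+\epsilon)/c$ unless $NP\subseteq BPP$.
\end{theorem}
\begin{proof}
Let $S_1,\dots,S_M$ be sets of size $c$, and let $\nu$ be the largest number of pairwise disjoint ones. Finding such a packing is APX-hard for $c\ge3$ \cite{Kann}. For large $c$ it admits no ratio $(12+\epsilon)/c$ unless $NP\subseteq BPP$ \cite[Theorem~1.1]{LST}.

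Create an ad for each element and $M+1$ further ads, all with $q_i=v_i=1$. Let $K=1+M(c+1)$. Call the slots $m=1+t(c+1)$, $0\le t\le M$, \emph{stops}, and give them $\gamma_{m,j}=0$ for all $j$. If $m$ is the $l$-th slot between stops $t-1$ and $t$, let $\gamma_{m,j}$ be $1$ when $j$ is the $l$-th element of $S_t$, and $0$ otherwise.

A slot that is not a stop lies at most $c$ slots below one, so it yields nothing. An ad in slot $1$ yields $1$. An ad in stop $t\ge1$ yields $1$ if the preceding $c$ slots list $S_t$ in order, and $0$ otherwise. Hence $\OPT=\nu+1$, and an allocation of welfare $s$ exhibits at least $s-1$ disjoint sets. Starting from many disjoint copies of the set system makes the additive $1$ negligible.
\end{proof}

The argument for tractability in \cite[Proposition~1]{GRSV} derives a distribution over allocations from a fractional solution. It does not show that the distribution preserves the objective value. We make no claim on exact solvability for $c\le2$.

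\subsection{Approximation algorithm for both models}
Reductions to set packing through blocks of two slots appear in \cite{FKT,GRSV}. We use longer blocks and isolate them with blanks, placed by the shifting technique \cite{HochM}. Truthfulness comes from the method of Lavi and Swamy \cite{LS}.

\begin{theorem}\label{thm:lp}
For every constant $c$, both \caa$(c)$-nr and \csa$(c)$-nr admit a polynomial-time truthful-in-expectation mechanism with expected welfare at least $\OPT/(4c+4)$, and a deterministic polynomial-time algorithm with ratio $1/(4c+4)$.
\end{theorem}
\begin{proof}
Choose $o\in\{0,1\}$ uniformly, and leave blank all slots $j(c+1)$ with $j\equiv o\pmod2$. Call the maximal runs of remaining slots \emph{frames}. Each has at most $2c+1$ slots. A \emph{configuration} $S$ is a frame together with a filling of it by distinct ads and blanks. Its \emph{resources} are the frame and these ads, so there are at most $\kappa=2c+2$ of them. A window that extends above its frame contains a blank. Thus $S$ alone determines the rates $CTR_i(S)$ of its ads; for other ads put $CTR_i(S)=0$.

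There are at most $K(N+1)^{2c+1}$ configurations. With $T_i(x)=\sum_Sx_S\,CTR_i(S)$, solve
\[
L_o=\max\Big\{\sum_iv_iT_i(x)\;:\;x\ge0,\ \sum_{S\text{ uses }e}x_S\le1\text{ for every resource }e\Big\}.
\]
A window contains at most one multiple of $c+1$, so it avoids the imposed blanks for at least one value of $o$. Imposing the blanks on $\theta^*$ therefore gives two feasible solutions which show that $L_0+L_1\ge\OPT$.

Let $x$ be optimal. Process the configurations in any order. Give each $S$ a set $I_S\subseteq[0,1)$ of measure $x_S/\kappa$, namely the leftmost points not given to an earlier configuration that shares a resource with $S$. There is room, since $S$ and all configurations sharing a resource with it have total $x$-value at most $\kappa$. Each step creates at most one new interval endpoint. Draw $z\in[0,1)$ uniformly and display the configurations with $z\in I_S$, leaving all other slots blank. This is an explicit lottery over polynomially many feasible allocations, in which ad $i$ has expected rate exactly $T_i(x)/\kappa$. Averaging over $o$, the expected welfare is $(L_0+L_1)/(2\kappa)\ge\OPT/(4c+4)$. The deterministic algorithm returns the best allocation in the two lotteries.

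Let $L_o^{-i}$ be the optimum of the program when the bid of $i$ is set to $0$. Charge $i$ the nonnegative amount $(L_o^{-i}-\sum_{j\ne i}v_jT_j(x))/\kappa$. Given $o$, the expected utility of $i$ is $(\sum_jv_jT_j(x)-L_o^{-i})/\kappa$, where $v_i$ is the true value. Neither the feasible region nor $L_o^{-i}$ depends on the bid of $i$. So a truthful bid maximizes this utility and makes it nonnegative.
\end{proof}

If incentives are ignored, any algorithm for weighted $\kappa$-set packing can be run on the configurations. A recent preprint \cite{HM} gives ratio $(4-o(1))/k$ for weighted $k$-set packing, and matching hardness for the unweighted problem. With it, the ratio of the deterministic algorithm becomes $(1-o(1))/c$ and the constant $12$ in Theorem~\ref{thm:sa} becomes $4$. Nothing below relies on \cite{HM}.

\section{\caa$(c)$-nr is hard to approximate beyond $O(1/c)$}
\begin{theorem}\label{thm:hard}
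There is an absolute constant $C$ such that, for every sufficiently large constant $c$, no polynomial-time algorithm for \caa$(c)$-nr has ratio $C/c$, even in expectation, unless $NP\subseteq BPP$. This holds even if $q_i=v_i=\Lambda_m=1$ for all $i,m$ and the contextual graph is complete, with weights bounded below by a positive function of $c$.
\end{theorem}

We reduce from constraint satisfaction. An instance of 6-CSP consists of constraints, each specifying six distinct variables and the allowed assignments to them. The following is the case $k=6$, $\epsilon=1/2$ of a theorem of Lee, Svensson and Thiery. It is proved by a randomized reduction, so it covers randomized algorithms too.

\begin{fact}[{\cite[Theorem~4.1]{LST}}]\label{fact}
Let $R$ be a sufficiently large prime. Consider 6-CSP instances with alphabet $[R]$ in which each variable occurs in at most $R$ constraints. Unless $NP\subseteq BPP$, no polynomial-time algorithm distinguishes instances in which at least half of the constraints can be satisfied from those in which at most a $3/R$ fraction can.
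\end{fact}

In \cite{LST}, a variable is represented by the lines of an affine plane. The slope of a line encodes a value and its intercept encodes an occurrence, so two distinct lines meet exactly when their values differ. We keep this plan. Our task is to realize the same pattern with paths of length $O(R)$ that cannot be profitably recombined.

\subsection{Routers}
A \emph{router} on a finite set $X$ is a digraph with an integer \emph{gain} on each arc, together with a path $P_x$, called a \emph{route}, for each $x\in X$. The gain of a path is the sum over its arcs. We require two properties.
\begin{itemize}
\item[(R1)] The first vertex $\en_x$ of $P_x$ (an \emph{entry}) has no incoming arc, the last vertex $\ex_x$ (an \emph{exit}) has no outgoing arc, and these $2|X|$ vertices are distinct.
\item[(R2)] Every route has gain $0$. Every other path from an entry to an exit has negative gain.
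\end{itemize}
The \emph{length} of a route is its number of vertices. Two routes \emph{meet} if they share a vertex; in particular, a route meets itself. A single arc of gain $0$ is the \emph{trivial} router. We need two operations.

\begin{lemma}[Gluing]\label{lem:glue}
Given vertex-disjoint routers on sets $X_1,\dots,X_n$, there is a router on $\bigcup_tX_t$ in which the route of $x$ is the concatenation of its routes in the given routers.
\end{lemma}
\begin{proof}
For each $x$, add an arc of gain $0$ from its exit in each router to its entry in the next router whose set contains $x$, if there is one. Property (R1) is clear. A path from an entry to an exit of the new graph consists of entry-to-exit paths of the given routers, joined by new arcs. Its gain is negative unless all the pieces are routes. In that case they belong to the same $x$, because the new arcs preserve $x$, and the path is the new route of $x$.
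\end{proof}

The second operation lets several routes share an old one without exchanging identities. Two routes visit a common vertex at opposite ends of their shared part, and a simple path cannot visit it at both. Traversing shared vertices in opposite orders is a classical device in reductions to directed Hamiltonicity \cite{Karp}.

\begin{lemma}[Cloning]\label{lem:clone}
Take a router on $Y$ and a map $\varphi:X\to Y$ under which each element has at most $2^t$ preimages. There is a router on $X$ in which $P_x$ is longer than $P_{\varphi(x)}$ by $3t$, and $P_x$ meets $P_{x'}$ if and only if $P_{\varphi(x)}$ meets $P_{\varphi(x')}$.
\end{lemma}
\begin{proof}
We first replace each route by two clones. Multiply all gains by $4$. For each $y$, add a vertex $z_y$, two new entries, two new exits, and the six arcs in the following two routes, with the gains shown:
\begin{align*}
&\en_y^1\xrightarrow{-1}z_y\xrightarrow{+1}\en_y\overset{P_y}{\rightsquigarrow}\ex_y\xrightarrow{\ 0\ }\ex_y^1,\\
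&\en_y^2\xrightarrow{-1}\en_y\overset{P_y}{\rightsquigarrow}\ex_y\xrightarrow{+1}z_y\xrightarrow{\ 0\ }\ex_y^2.
\end{align*}
Both have gain $0$ and three more vertices than $P_y$. Clones of $y$ and $y'$ meet exactly when $P_y$ meets $P_{y'}$, and (R1) holds.

To check (R2), let $Q$ be a path from a new entry to a new exit. Call its maximal subpaths in the old graph \emph{passes}, and let $r$ be their number. Each pass runs from an old entry to an old exit. The first arc of $Q$ has gain $-1$, and every new arc of gain $+1$ immediately precedes or follows a pass. So the new arcs contribute at most $2r-1$.

A pass equal to an old route $P_y$ must be the last pass. Indeed, the only way back into the old graph from $\ex_y$ leads through $z_y$ to $\en_y$, which has already been visited. Hence, unless $r=1$ and the pass is an old route, at least $r/2$ passes are not routes. Each of these has gain at most $-4$, so $Q$ has gain at most $2r-1-2r=-1$. In the remaining case the only pass is some $P_y$. If $Q$ avoids $z_y$, its gain is $-1$. If it visits $z_y$ before the pass, it is the first clone of $y$, and if after, the second. This proves (R2).

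Now double $t$ times and assign to each $x$ its own clone of $\varphi(x)$. Delete the entries and exits of the unassigned clones. By (R1), they lie on no other route.
\end{proof}

\subsection{The variable gadget}
Giving each conflicting pair of routes its own intersection would make the routes too long. Letting many routes intersect in one place by cloning costs a logarithmic factor. We avoid that factor by cloning long routes, so that the overhead is paid once for many intersections.

\begin{proposition}\label{prop:net}
Let $p=2h+1$ be prime. There is a router on $\F_p\times[h^3]$, with routes of length at most $32h^3$, in which the routes of two distinct elements meet if and only if their first coordinates differ.
\end{proposition}
\begin{proof}
Cloning the trivial router once gives a \emph{crossing}: two routes of length $5$ that meet. Take $h$ labels called rows and $h$ called columns, and glue one crossing for each row--column pair. In the resulting router all routes have length $5h$, each row meets each column, and no other two distinct routes meet.

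Let $A,B$ be disjoint sets of size $h$. Clone this router along the map that sends $(g,j)$ to row $j$ if $g\in A$ and to column $j$ if $g\in B$. We obtain a router $\mathcal R(A,B)$ on $(A\cup B)\times[h]$, with routes of length $5h+3\lceil\log h\rceil\le8h$. Each route of $A\times[h]$ meets each route of $B\times[h]$. The routes of $(g,j)$ and $(g,j')$ are disjoint for $j\ne j'$.

We choose the pairs $(A,B)$ by the method of differences from design theory. Let $Z=\F_p\times\Z_h\times\Z_h$. For every nonzero $\lambda\in\F_p$ and every $g_0\in Z$, put
\[
A=g_0+\{(\lambda u,u,0):1\le u\le h\},\qquad
B=g_0+\{(\lambda u',0,u'):h<u'\le2h\},
\]
where integers are reduced modulo $p$ in the first coordinate and modulo $h$ in the others. This family, indexed by $(\lambda,g_0)$, has three properties.
\begin{enumerate}
\item The $2h$ elements of $A\cup B$ have distinct first coordinates, since $1,\dots,2h$ are distinct modulo $p$.
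\item Each $g\in Z$ lies in $A\cup B$ for exactly $4h^2$ indices: there are $2h$ choices of $\lambda$, and $2h$ choices of $g_0$ for each.
\item If $g=(a,r,s)$ and $g'=(a',r',s')$ with $a\ne a'$, then $g\in A$ and $g'\in B$ for some index. To see this, choose $u\equiv r-r'$ and $u'\equiv s'-s$ modulo $h$ in their respective ranges. Then take $\lambda=(a'-a)/(u'-u)$ and $g_0=(a-\lambda u,r',s)$.
\end{enumerate}
Glue the routers $\mathcal R(A,B)$ over all indices. This gives a router on $Z\times[h]$, which we identify with $\F_p\times[h^3]$. By property 2, its routes have length at most $4h^2\cdot8h$. Consider distinct elements $(g,j)$ and $(g',j')$. If their first coordinates differ, the routes meet by property 3. If these coordinates agree and $g\ne g'$, then by property 1 the routes use no common $\mathcal R(A,B)$. If $g=g'$, then $j\ne j'$ and the routes are disjoint within each $\mathcal R(A,B)$.
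\end{proof}

\subsection{The reduction}
\begin{proposition}\label{prop:csp}
There is an absolute constant $\beta\ge1$ with the following property. For fixed $R$, an instance as in Fact~\ref{fact} can be turned in polynomial time into a router whose largest number of pairwise disjoint routes equals the largest number of simultaneously satisfiable constraints. Its routes have length at most $\beta R$, and its gains have absolute value $R^{O(1)}$.
\end{proposition}
\begin{proof}
By Bertrand's postulate there is a prime $p=2h+1$ with $R\le h^3=O(R)$. Encode the alphabet injectively by triples of digits in $\F_p$. For each variable, number the constraints containing it by distinct elements of $[h^3]$. Let $X$ be the set of pairs $(e,\sigma)$, where $e$ is a constraint and $\sigma$ is an allowed assignment to its variables.

For each variable $y$ and each $d\in\{1,2,3\}$, take a fresh copy of the router of Proposition~\ref{prop:net}. Clone it along the map
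\[
(e,\sigma)\longmapsto(\text{digit $d$ of }\sigma(y),\ \text{number of $e$ at $y$}),
\]
defined on the pairs whose constraint contains $y$. Preimages have size at most $R^6$. Glue all these routers. Each route has $18$ pieces, so its length is at most $18(32h^3+3\lceil6\log R\rceil)=O(R)$. Each arc starts with gain $0$ or $\pm1$ and is multiplied by $4$ only $O(\log R)$ times.

If two pairs disagree on a variable, they disagree on one of its digits, and their routes meet. If two distinct pairs agree on all common variables, their constraints differ. At each common variable they then have equal digits and different numbers, so their routes are disjoint. Families of disjoint routes are therefore exactly the consistent families of allowed assignments to distinct constraints.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For large $c$, choose a prime $R$ with $c/(2\beta)\le R\le c/\beta$. Take an instance of Fact~\ref{fact} with $M$ constraints, and let $\nu$ be the largest number that can be satisfied together. Build the router of Proposition~\ref{prop:csp}. Prolong each route beyond its exit, with private vertices and arcs of gain $0$, to exactly $c$ arcs. The result is still a router.

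Let $G$ be an integer, depending only on $c$, that bounds the absolute gains, and let $L=cG+1$. The \emph{score} of an arc is its gain, plus $L$ if it leaves an entry, plus $L$ if it enters an exit. Every route has score $2L$. Every other path with $c$ arcs has score at most $2L-1$. This follows from (R2) if the path joins an entry to an exit; otherwise it collects at most one bonus, and its score is at most $cG+L$.

The ads are the vertices, with $q_i=v_i=1$. There are $K=M(c+1)$ slots, with $\Lambda_m=1$. An arc of score $s$ gets the weight $\gamma=c^{2(s-G-2L)}\in(0,1]$. The product of the weights along any route is then the same number $\rho>0$, which depends only on $c$. Every ordered pair that is not an arc gets the weight $\rho/c^2$. Thus any sequence of $c+1$ distinct ads other than a route has product at most $\rho/c^2$. By starting from disjoint copies of the CSP instance, we may assume $M\ge c^2/\rho$.

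Displaying $\nu\le M$ disjoint routes one after another gives $\OPT\ge\nu\rho$. Conversely, consider any allocation. The first $c$ slots yield at most $c\le\rho M/c$. The later slots whose windows are not routes yield at most $K\rho/c^2\le2\rho M/c$ in total. Two windows that are routes cannot overlap, since the entry of the lower one would be a non-initial vertex of the upper one. So there are at most $\nu$ such windows, and
\[
\nu\rho\le\OPT\le(\nu+3M/c)\rho.
\]
The two cases of Fact~\ref{fact} give $\OPT\ge\rho M/2$ and $\OPT\le6\rho M/R$, respectively. Put $C=25\beta$, so that $C/c>12/R$. An algorithm with ratio $C/c$ exceeds welfare $6\rho M/R$ exactly in the first case. If the ratio holds in expectation, it does so with probability at least the positive constant $C/c-12/R$, which repetition amplifies.
\end{proof}

\section{Approximating \caa$(c)$-nr for $c=O(\log N)$}
The mechanism of Theorem~\ref{thm:lp} is randomized, and its linear program has size $N^{O(c)}$. A greedy algorithm addresses both points.

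\begin{theorem}\label{thm:greedy}
In deterministic time $2^{O(c)}$ times a polynomial in the input size, \caa$(c)$-nr admits (i) a truthful mechanism with ratio $1/(c^2+2c+3)$, and (ii) an algorithm with ratio $1/(32c)$.
\end{theorem}

\subsection{The greedy algorithm}
Fix $b\in\{1,c\}$ and let $f=c+b+1$. A \emph{chain} is a path $(u_0,\dots,u_r)$ in the contextual graph with $c\le r<c+b$. Its \emph{value} is
\[
W=\sum_{j=c}^rw_{u_j}\pi_j,\qquad\text{where }\pi_j=\prod_{l=j-c}^{j-1}\gamma_{u_l,u_{l+1}}.
\]
A chain is \emph{bright} if the product of all its arc weights is at least $K^{-2}$. An \emph{$\alpha$-oracle} returns a chain of unused ads whose value is at least $\alpha$ times that of every bright chain of unused ads. It may return nothing only if there is no such bright chain.

The algorithm puts in slot $1$ an ad $a^*$ of largest $w_i$, say $w^*$, breaking ties by index. In round $t=1,\dots,\lfloor(K-1)/f\rfloor$ it calls the oracle, leaves slot $2+(t-1)f$ blank, and displays the returned chain, if any, directly below. The chain ends by slot $1+tf$. All remaining slots are blank.

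\begin{proposition}\label{prop:greedy}
With an $\alpha$-oracle, the algorithm has ratio $1/\max\{2c+b+3,\ (c+b)^2/(\alpha b)\}$.
\end{proposition}
\begin{proof}
Put $\Lambda_m=0$ for $m>K$. Let $W_t$ be the value of the chain of round $t$, or $0$ if there is none. The algorithm obtains at least $w^*+\sum_t\Lambda_{1+tf}W_t$.

Call slot $m$ of $\theta^*$ \emph{regular} if $m>f$, its window does not contain $a^*$, and the product of the weights in its window is at least $1/K$. The slots violating these three conditions yield at most $fw^*$, $(c+1)w^*$ and $w^*$, respectively. This totals $(2c+b+3)w^*$.

Divide the slots after $f$ into consecutive groups of $b$. Let $X_k$ be the welfare of the regular slots of group $k$, computed without the factors $\Lambda_m$. Suppose the group has regular slots, the first being $m$ and the last $m'$. Since $m'-m<b\le c$, their two windows cover all consecutive pairs of slots from $m-c$ to $m'$. So the ads in these slots form a bright chain that avoids $a^*$ and has value at least $X_k$.

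The ad in slot $s$ of $\theta^*$ belongs to this chain only if the group meets $\{s,\dots,s+c\}$, and at most $c/b+1$ groups do. A round uses at most $c+b$ ads, so it destroys at most $\Delta=(c+b)^2/b$ of these chains. Let $Y_1\ge Y_2\ge\cdots$ be the $X_k$ in sorted order, followed by zeros. Then $W_t\ge\alpha Y_{(t-1)\Delta+1}$ whenever $1+tf\le K$. By rearrangement, and because $\Delta b\ge f$, the regular slots yield at most
\[
\sum_k\Lambda_{f+1+(k-1)b}\,Y_k
\le\Delta\sum_t\Lambda_{f+1+(t-1)\Delta b}\,Y_{(t-1)\Delta+1}
\le\frac\Delta\alpha\sum_t\Lambda_{1+tf}W_t.
\]
Adding the two bounds proves the claim.
\end{proof}

Both of our oracles use color coding \cite{AYZ}, which was applied to SSAs in \cite{FKT,GRSV}. One can construct, in time $2^{O(k)}N^{O(1)}$, a list of colorings of the ads with $k$ colors such that any $k$ ads get distinct colors in one of them.

\subsection{A monotone oracle}
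We follow the familiar route from greedy algorithms to truthful mechanisms \cite{LOS}. What makes it work here is that only one ad in each chain receives clicks.

\begin{proof}[Proof of Theorem~\ref{thm:greedy}(i)]
Let $b=1$. In round $t$, let $\mu_t(i)$ be the largest product of weights along a path with $c$ arcs that consists of unused ads and ends at $i$. Compute it, with a path attaining it, by color coding and dynamic programming over pairs (set of colors, last ad). This step does not read the bids. Among the ads for which such a path exists, \emph{select} one maximizing $w_i\mu_t(i)$, breaking ties by index, and return its path. This is a $1$-oracle. The ratio follows from $\max\{2c+4,(c+1)^2\}\le c^2+2c+3$.

The first $c$ ads of each chain have a blank in their windows. Hence $CTR_i$ is $q_i$ if $i$ is in slot $1$, it is $q_i\Lambda_{1+tf}\mu_t(i)$ if $i$ is selected in round $t$, and it is $0$ otherwise.

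Let $i$ raise its bid. If it now takes slot $1$, it has the largest possible rate. Otherwise the same other ad takes slot $1$ under both bids, and we may assume that $i$ was selected in some round $t$ under the lower bid. The two runs coincide until $i$ is selected under the higher bid, which happens in a round $t'\le t$. The set of unused ads only shrinks, so $\mu_{t'}(i)\ge\mu_t(i)$. Also $\Lambda_{1+t'f}\ge\Lambda_{1+tf}$. The algorithm is therefore monotone.

To compute the payment of an advertiser with $q_i>0$, run the algorithm with $i$ barred from slot $1$ and from being selected, though still available inside chains. The step function $CTR_i$ can jump only at $0$ and at the numbers $w^*/q_i$ and $W_t/(q_i\mu_t(i))$ of this run. So its integral can be computed with polynomially many further runs.
\end{proof}

\subsection{An oracle for long chains}
\begin{proof}[Proof of Theorem~\ref{thm:greedy}(ii)]
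Let $b=c$. By Proposition~\ref{prop:greedy}, a $1/8$-oracle suffices. As in \cite{GRSV}, we round logarithms: give arc $(i,j)$ the integer cost $\lceil c\log(1/\gamma_{i,j})\rceil$. For a chain $(u_0,\dots,u_r)$, let $\sigma_j$ be the cost of its first $j$ arcs, and let $e_j=\lfloor\sigma_j/c\rfloor$. Call $(e_0,\dots,e_r)$ its \emph{profile}. We have $c\log(1/\pi_j)\le\sigma_j-\sigma_{j-c}\le c\log(1/\pi_j)+c$, and hence
\[
\log(1/\pi_j)-1\le e_j-e_{j-c}\le\log(1/\pi_j)+2.
\]
So the rounded value $\widetilde W=\sum_{j=c}^rw_{u_j}2^{e_{j-c}-e_j}$ satisfies $W/4\le\widetilde W\le2W$.

The profile of a bright chain starts at $0$, is nondecreasing, and is bounded by $E=\lfloor2\log K\rfloor+2$. For each $r<2c$ there are at most $\binom{r+E}{r}\le4^{c+1}K^2$ such sequences. Enumerate $r$, these sequences, and the colorings with $r+1$ colors. Once the profile is fixed, each term of $\widetilde W$ depends only on an ad and its position. A chain with this profile, distinct colors and maximum $\widetilde W$ can thus be found by dynamic programming over triples (set of colors, last ad $u_j$, cost $\sigma_j$), keeping only those with $\lfloor\sigma_j/c\rfloor=e_j$.

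Return the chain of largest $\widetilde W$ found. Its rounded value is at least that of every bright chain, so its value is at least $1/8$ of theirs.
\end{proof}

\section{\caa$(c)$-nr is hard for $c=\omega(\log N)$}
The algorithm of \cite[Section~4.3]{GRSV} for $c=K$ has ratio $\Omega(\log(N)/K)$ when $K=N$, and uses only the first $\lceil\log N\rceil$ slots. Its guarantee carries over to every $c\ge\lceil\log N\rceil$: the window is immaterial in those slots, and moving a run of ads to the top never lowers their rates. We show that this ratio is optimal.

\begin{theorem}\label{thm:eth}
Let $c(N)\le N$ and $\psi(N)$ be integer functions, computable in time $N^{O(1)}$, that are both $\omega(\log N)$. Under ETH, no deterministic polynomial-time algorithm for \caa$(c(N))$-nr has ratio $\psi(N)/K$, even if $K=N$ and all $\gamma_{i,j}\in\{0,1\}$.
\end{theorem}

We nest instances of the two disjoint paths problem, an idea of Bj\"orklund, Husfeldt and Khanna \cite{BHK}. Combined with the reduction in \cite{GRSV}, their result for Longest Path excludes the ratio $\omega(\log^2N)/K$ for $c=K$. Ads of value zero let us save a logarithm.

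\begin{proof}
Let $D$ be a digraph on $n$ vertices with four distinct terminals $x_1,y_1,x_2,y_2$. Call $D$ \emph{linked} if it has vertex-disjoint paths from $x_1$ to $y_1$ and from $x_2$ to $y_2$. The reduction from satisfiability to this problem in \cite{FHW} has linear size, so under ETH the problem has no $2^{o(n)}$-time algorithm \cite{IPZ,BHK}. Find the least $N$ with $c:=c(N)\ge80n$ and $\psi(N)>220n$. The growth assumptions give $N=2^{o(n)}$.

Let $H$ be a digraph with a start and a finish vertex. Its \emph{wrapping} consists of $H$, a new copy of $D$, an arc from $y_1$ to the start of $H$, and an arc from the finish of $H$ to $x_2$. The wrapping starts at $x_1$ and finishes at $y_2$. Let $\mathrm{Seq}(H,r)$ consist of $r$ disjoint wrappings of copies of $H$, with an arc from the finish of each to the start of the next. It starts where the first starts and finishes where the last finishes.

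Let $H_0$ be a path on $n$ vertices, which we call \emph{valuable}. Put
\[
r=\lfloor c/(8n)\rfloor,\qquad H_1=\mathrm{Seq}(H_0,r),\qquad H_2=\mathrm{Seq}(H_1,40).
\]
Then $H_1$ has $2nr\le c/4$ vertices, of which $nr\ge c/10$ are valuable. The graph $H_2$ has at most $11c$ vertices, of which at least $4c$ are valuable. As contextual graph take $\lfloor N/(11c)\rfloor$ disjoint copies of $H_2$, or one copy of $H_1$ if $N<11c$. Pad it with isolated vertices to $N$ ads. Arcs have weight $1$, $K=N$, and $q_i=\Lambda_m=1$. Valuable ads have $v_i=1$, and all others have $v_i=0$.

Suppose $D$ is linked. Then $H_1$ and $H_2$ each have a start-to-finish path through all their valuable vertices. If $N\ge11c$, display these paths of the copies of $H_2$ consecutively. On each, all ads but the first $c$ have rate $1$, so $\OPT\ge3c\lfloor N/(11c)\rfloor\ge3N/22$. If $N<11c$, display the path of $H_1$ from slot $1$, which yields at least $c/10$. In both cases $\OPT\ge N/110$.

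Suppose $D$ is not linked. A path that visits a wrapped graph $H$ must have an endpoint in its wrapping. Otherwise it would enter the wrapping at $x_1$, reach $H$ through $y_1$, return through $x_2$ and leave at $y_2$, and so it would link $D$. Wrappings of the same level are disjoint. Hence a path visits at most two copies of $H_0$ and at most two copies of $H_1$. It therefore has at most $2n$ valuable vertices, and at most $2(c/4)+40n\le c$ vertices in all. So no slot after the $c$-th receives clicks, and the ads that do receive clicks lie on one path starting in slot $1$. Thus $\OPT\le2n$.

An algorithm with ratio $\psi(N)/N$ obtains welfare above $2n$ exactly when $D$ is linked. This decides the problem in time $N^{O(1)}=2^{o(n)}$.
\end{proof}

\section{Conclusions}
Without reset and for constant $c$, the best polynomial-time ratio is $\Theta(1/c)$ under both kinds of externalities, unless $NP\subseteq BPP$. Truthfulness in expectation costs at most a constant factor. For ad--ad externalities, under ETH, logarithmic windows mark the transition to polynomial inapproximability.

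Some questions remain. Our deterministic mechanism has ratio of order $1/c^2$, and we do not know whether a deterministic truthful mechanism can reach order $1/c$. The constant in Theorem~\ref{thm:hard} is large, and the reduction uses weights that are exponentially small in a power of $c$. The optimal leading constant, and the order of the best ratio for binary ad--ad externalities and constant $c$, are left open.

\begin{thebibliography}{99}\small
\bibitem{AFMP} G.~Aggarwal, J.~Feldman, S.~Muthukrishnan, and M.~P\'al. Sponsored search auctions with Markovian users. In \emph{WINE}, 2008.
\bibitem{AWZ} G.~Aggarwal, Y.~Wang, and M.~Zhao. Online advertising with spatial interactions. arXiv:2602.12481, 2026.
\bibitem{AYZ} N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{J. ACM}, 42(4), 1995.
\bibitem{AT} A.~Archer and \'E.~Tardos. Truthful mechanisms for one-parameter agents. In \emph{FOCS}, 2001.
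\bibitem{BHK} A.~Bj\"orklund, T.~Husfeldt, and S.~Khanna. Approximating longest directed paths and cycles. In \emph{ICALP}, 2004.
\bibitem{FHW} S.~Fortune, J.~Hopcroft, and J.~Wyllie. The directed subgraph homeomorphism problem. \emph{Theor. Comput. Sci.}, 10, 1980.
\bibitem{FKT} D.~Fotakis, P.~Krysta, and O.~Telelis. Externalities among advertisers in sponsored search. In \emph{SAGT}, 2011.
\bibitem{GRSV} N.~Gatti, M.~Rocco, P.~Serafino, and C.~Ventre. Towards better models of externalities in sponsored search auctions. arXiv:1604.04095, 2016. Journal version: \emph{Theor. Comput. Sci.}, 745:150--162, 2018. Our references are to the arXiv version.
\bibitem{HM} M.~Hajiaghayi and D.~Mittal. Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662, 2026.
\bibitem{HochM} D.~S. Hochbaum and W.~Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{J. ACM}, 32(1), 1985.
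\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63(4), 2001.
\bibitem{JGC} T.~Jiang, M.~Gao, and S.~Cai. A truthful-in-expectation 2-approximation for pair-specific cascade auctions in AI-generated content. arXiv:2610.34236, 2026.
\bibitem{Kann} V.~Kann. Maximum bounded 3-dimensional matching is MAX SNP-complete. \emph{Inf. Process. Lett.}, 37(1), 1991.
\bibitem{Karp} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 1972.
\bibitem{KM} D.~Kempe and M.~Mahdian. A cascade model for externalities in sponsored search. In \emph{WINE}, 2008.
\bibitem{LS} R.~Lavi and C.~Swamy. Truthful and near-optimal mechanism design via linear programming. \emph{J. ACM}, 58(6), 2011.
\bibitem{LST} E.~Lee, O.~Svensson, and T.~Thiery. Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. In \emph{STOC}, 2025. Numbering as in arXiv:2409.17831.
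\bibitem{LOS} D.~Lehmann, L.~I. O'Callaghan, and Y.~Shoham. Truth revelation in approximately efficient combinatorial auctions. \emph{J. ACM}, 49(5), 2002.
\end{thebibliography}
\end{document}
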